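# Worst-Case Linear Rates of the Linearized ADMM for Box-Constrained Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linearized alternating direction method of multipliers (ADMM) of Chan, Tao and Yuan, which minimizes a sum of two least-squares terms with matrices $A$ and $B$ over a box. Suppose that the Hessian of the sum is positive definite and that the parameters lie in the convergence region. We show that the worst global linear rate, over all boxes, data and starting points, lies between an explicit number $\theta_*<1$ and $\theta_*^{1/3}$. Both $A$ and $B$ may be rank deficient. The rate equals $\theta_*$ if the penalty parameter is at least $\|A\|^2$, or if the smallest eigenvalue of the Hessian is below an explicit bound, or if $A^\top A$ and $B^\top B$ commute and the proximal parameter is below an explicit bound. As a consequence, we find parameters that are optimal up to an absolute constant in the iteration count. We also determine the convergence region exactly, with no assumption on the Hessian.

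**AMS subject classifications:** 65K10, 65F22, 90C20, 90C25, 93D10

**Key words:** Linear least-squares problems, box constraints, linearized ADMM, worst-case rate, Zames–Falb multiplier.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\Omega}\Big\{\frac12\|Ax-c\|^2+\frac{\lambda^2}{2}\|Bx-d\|^2\Big\},\qquad \Omega=\{x\in\mathbb R^n: l\le x\le u\},\tag{1.1}$$

where $A$ and $B$ are real matrices with $n$ columns, $\lambda>0$, and the box $\Omega$ is nonempty and possibly unbounded. The motivating example is image deblurring, with a blur $A$ and a discrete gradient $B$. There $B$ annihilates constants and $A$ nearly annihilates some oscillations, so only the sum of the two terms has useful curvature.

Chan, Tao and Yuan [3] applied the ADMM [7, 10] to (1.1) and linearized the second term. Their method has a penalty parameter $\beta$ and a proximal parameter $\tau$. Their main theorem [3, Theorem 3.1] states that it converges when $\tau>\rho(B^\top B)$, where $\rho$ is the spectral radius. It gives no rate.

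The condition on $\tau$ has since been weakened. The method is an instance of the Condat–Vũ iteration [4, 21], for which $\tau>\rho(B^\top B)/2$ suffices; see also Li, Sun and Toh [15]. He, Ma and Yuan [12] found the optimal factor $3/4$ for linearizing the penalty term. Tapia-Riera, Castera and Papadakis [20] obtained a step-size rule for the Chambolle–Pock method which, for $B=0$ and $\beta\ge\|A\|^2$, agrees with our condition (3.7). For the ADMM without linearization, Tao [19] recently used a passivity argument to allow all dual step sizes in $(0,2)$ when the first block is quadratic.

The known linear rates are mainly of two kinds. Those based on error bounds or constraint qualifications [11, 17, 23] need no strong convexity, but involve constants that depend on the constraints and the solution. Explicit rates [5, 6, 13, 16] are expressed through strong convexity and smoothness constants of the individual terms, or through rank conditions on the coupling. For the method without linearization, the rate of Giselsson and Boyd [9] is tight over its problem class; see also [8]. For the Condat–Vũ iteration, contraction factors have been computed numerically by performance estimation [2]. To our knowledge, no earlier result identifies the global rate for a given pair $(A,B)$ when only the sum of the two terms is strongly convex.

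Our main result, Theorem 3.2, addresses this case. Let $A^\top A+\lambda^2B^\top B$ be positive definite, and let the parameters lie in the convergence region. We define a number $\theta_*$ from two linear iterations, one with no active constraint and one with every constraint active. The worst-case global rate $\Theta$ of the nonlinear iteration then satisfies

$$\theta_*\le\Theta\le\theta_*^{1/3}.$$

So $\theta_*$ gives the worst-case asymptotic iteration count within a factor of three, however the active set changes. Moreover, $\Theta=\theta_*$ under any one of three explicit conditions, which cover the experiments in [3] with $\lambda=0.1$. Some condition is needed for equality, since the factor three cannot be replaced by a number below two. Along the way, Theorem 3.1 replaces the hypothesis of [3] by a necessary and sufficient one, with no rank assumption.

We regard the method as a linear filter in feedback with the normal cone of $\Omega$. This viewpoint and the exponentially weighted Zames–Falb inequalities that we use are due to [1, 14, 16, 22]. The new ingredient is an explicit multiplier and a matrix identity (Lemma 3.5). Together they reduce a condition on a whole circle to its two real points, even when $A^\top A$ and $B^\top B$ do not commute.

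Section 2 recalls the method and defines $\theta_*$. Section 3 contains the convergence analysis. Section 4 treats the choice of parameters and a deblurring example, and Section 5 concludes.

## 2. The Linearized ADMM and Its Error Equations

### 2.1. The algorithm

Throughout, $\beta>0$, and $\tau$ is any real number such that $r:=\lambda^2\tau+\beta>0$. Put

$$Q=A^\top A,\quad H=\lambda^2B^\top B,\quad M=Q(Q+\beta I)^{-1},\quad \alpha=\rho(Q),\quad \mu=\rho(M)=\frac{\alpha}{\alpha+\beta}<1 .$$

Let $\sigma\ge0$ be the smallest eigenvalue of $Q+H$. Starting from any $v^0=(y^0,z^0)$, Algorithm 1 of [3] computes $v^k=(y^k,z^k)$ by

$$\begin{aligned}
x^{k+1}&=(Q+\beta I)^{-1}(A^\top c+z^k+\beta y^k),\\
y^{k+1}&=P_\Omega\big\{y^k-r^{-1}\big[Hy^k-\lambda^2B^\top d+z^k+\beta(y^k-x^{k+1})\big]\big\},\\
z^{k+1}&=z^k-\beta(x^{k+1}-y^{k+1}),
\end{aligned}\tag{2.1}$$

where $P_\Omega$ is the Euclidean projection. Let $N_\Omega$ be the normal cone, taken to be empty outside $\Omega$. The second line of (2.1) is equivalent to

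$$p^{k+1}:=r(y^k-y^{k+1})-\big[Hy^k-\lambda^2B^\top d+z^k+\beta(y^k-x^{k+1})\big]\in N_\Omega(y^{k+1}).$$

A pair $v^*=(y^*,z^*)$ is a fixed point exactly when $y^*$ solves (1.1) and $z^*=A^\top(Ay^*-c)$. In that case $x^*=y^*$, and $p^*\in N_\Omega(y^*)$ is the negative gradient of the objective at $y^*$. A solution exists because a linear image of a polyhedron is closed. Since $x^{k+1}$ is affine in $v^k$, it suffices to study $v^k$.

**Remark 2.1.** Algorithm 2 of [3] takes the form (2.1) after the two terms, and $x$ and $y$, are exchanged and $z$ is replaced by $-z$. Our results apply to it with $Q=\lambda^2B^\top B$, $H=A^\top A$ and $r=\tau+\beta$.

### 2.2. The error equations

Fix $v^*$ and let a hat denote the error, as in $\hat y^k=y^k-y^*$. Put $s^k=M(\hat z^k+\beta\hat y^k)$. The first line of (2.1) gives $s^k=\hat z^k+\beta(\hat y^k-\hat x^{k+1})$. Hence

$$-\hat p^{k+1}=r(\hat y^{k+1}-\hat y^k)+H\hat y^k+s^k,\qquad \hat z^{k+1}=s^k+\beta(\hat y^{k+1}-\hat y^k),\tag{2.2}$$

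and $s^{k+1}=M(s^k+2\beta\hat y^{k+1}-\beta\hat y^k)$. For complex $w$ with $|w|>\mu$, define

$$\Phi(w)=\beta(2w-1)M(wI-M)^{-1},\qquad T(w)=rI+w^{-1}\big(H-rI+\Phi(w)\big).$$

By partial fractions,

$$T(w)=rI+w^{-1}\big(H+(\beta-r)I\big)+\beta(2M-I)(wI-M)^{-1}.\tag{2.3}$$

To an eigenvalue $a$ of $Q$ correspond the eigenvalue $\nu=a/(a+\beta)$ of $M$ and the eigenvalue

$$\varphi(w,a)=\frac{\beta\nu(2w-1)}{w-\nu}=a\,\frac{(2w-1)(1-\nu)}{w-\nu}\tag{2.4}$$

of $\Phi(w)$. In particular,

$$T(1)=Q+H,\qquad S:=T(-1)=2rI-H-3\beta Q(2Q+\beta I)^{-1}.$$

A series $G(w)=\sum_{i\ge0}G_iw^{-i}$ acts on sequences by $(Ge)_j=\sum_{i=0}^jG_ie_{j-i}$. Set $e_j=\hat y^{j+1}$ and $q_j=\hat p^{j+1}$ for $j\ge0$. Solving the recursion for $s^k$ gives

$$s^{j+1}=(\Phi e)_j+M^{j+1}(s^0-\beta\hat y^0),\qquad -q=Te+f,\tag{2.5}$$

where $f_0=(H-rI)\hat y^0+s^0$ and $f_j=M^j(s^0-\beta\hat y^0)$ for $j\ge1$. Thus

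$$\|f_j\|\le C\mu^j\|v^0-v^*\|.\tag{2.6}$$

Here and below, $C$ denotes constants that do not depend on $\Omega$, $c$, $d$, $v^0$ or $v^*$.

We also need some special solutions. For real $w$ with $|w|>\mu$ and $h\in\mathbb R^n$, let

$$\hat y^k=w^kh,\qquad \hat z^k=w^{k-1}\big(\Phi(w)+\beta(w-1)I\big)h .\tag{2.7}$$

Since $M(\Phi(w)+\beta(2w-1)I)=w\Phi(w)$, we have $s^k=w^k\Phi(w)h$. So (2.2) holds with $\hat p^k=-w^kT(w)h$, and (2.7) is a trajectory of (2.1) if and only if

$$p^*-w^kT(w)h\in N_\Omega(y^*+w^kh)\quad\text{for all }k\ge1.\tag{2.8}$$

### 2.3. The predicted rate and the worst-case rate

Since $T(w)\to rI$ as $|w|\to\infty$, the rational function $\det T$ has finitely many zeros. Define

$$\theta_*=\max\Big(\{\mu\}\cup\{|w|:\ w\in\mathbb R,\ |w|>\mu,\ \det T(w)=0\}\Big).\tag{2.9}$$

By (2.8), these zeros are eigenvalues of the iteration for $\Omega=\mathbb R^n$. The number $\mu$ is the rate when all constraints stay active. If $QH=HQ$, the zeros are found from the quadratics

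$$\big(r(w-1)+b\big)(w-\nu)+\beta\nu(2w-1)=0,\tag{2.10}$$

one for each joint eigenvalue pair $(a,b)$ of $(Q,H)$.

When $\sigma>0$, the fixed point is unique. The *worst-case rate* $\Theta$ is then the infimum of those $\theta>0$ for which some $C$ satisfies

$$\|v^k-v^*\|\le C\theta^k\|v^0-v^*\|\tag{2.11}$$

for all $k$, all boxes, all data $c,d$ and all starting points.

## 3. Convergence

We write $\succ$ and $\succeq$ for the order of symmetric matrices. The matrices $T(w)$ are complex symmetric, so the entrywise real part $\operatorname{Re}T(w)$ is also the Hermitian part. We begin with the real axis.

**Lemma 3.1.**

(i) *$T(\theta)\succ0$ and $T(-\theta)\succ0$ for every $\theta>\theta_*$.*

(ii) *$\theta_*<1$ if and only if $\sigma>0$ and $S\succ0$.*

(iii) *If $\theta_*<1$, then $r(1-\theta_*)<4\sigma$.*

*Proof.* For $\theta>\theta_*$, the matrices $T(\pm\theta)$ are real, symmetric, continuous and nonsingular, and they tend to $rI$ as $\theta\to\infty$. This proves (i), and the choice $\theta=1$ gives one direction of (ii).

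For the other direction we use

$$\theta T(\theta)=r(\theta-1)I+H+\Phi(\theta),\qquad \frac{\theta\,T(-\theta)}{1+\theta}=rI-\frac{H+\Phi(-\theta)}{1+\theta}.\tag{3.1}$$

For $\theta\ge1$, the matrix $\Phi(\theta)$ is positive semidefinite and has the same kernel as $Q$. Hence $\sigma>0$ implies $T(\theta)\succ0$. The second matrix in (3.1) is nondecreasing in $\theta>\mu$, because

$$\frac{\varphi(-\theta,a)}{1+\theta}=\beta\nu\cdot\frac{2\theta+1}{(1+\theta)^2}\cdot\frac{1+\theta}{\theta+\nu}$$

and both fractions on the right decrease. So $S\succ0$ implies $T(-\theta)\succ0$ for $\theta\ge1$, and (ii) follows.

For (iii), take $\theta=(1+\theta_*)/2$. Every eigenvalue $\nu$ of $M$ satisfies $\nu\le\theta_*$, so $\theta-\nu\ge(1-\nu)/2$. Then (2.4) gives $\Phi(\theta)\preceq2Q$. Therefore

$$0\prec\theta T(\theta)\preceq2(Q+H)-\tfrac12r(1-\theta_*)I,$$

which implies (iii). □

For sequences, write $\langle\xi,\xi'\rangle_{\theta,N}=\sum_{j=0}^N\theta^{-2j}\langle\xi_j,\xi'_j\rangle$, with norm $\|\cdot\|_{\theta,N}$. Call $G$ *$\theta$-summable* if $\sum_i\theta^{-i}\|G_i\|<\infty$. By Young's inequality, such a $G$ is bounded in the norm $\|\cdot\|_{\theta,N}$, uniformly in $N$. Both $\Phi$ and $T$ are $\theta$-summable for $\theta>\mu$.

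The next two lemmas are standard tools [1, 14, 22]. We prove them in the form we need.

**Lemma 3.2.** *Let $G$ be $\theta$-summable with real symmetric coefficients, and let $\operatorname{Re}G(w)\succeq\eta I$ for $|w|=\theta$. Then $\langle\xi,G\xi\rangle_{\theta,N}\ge\eta\|\xi\|_{\theta,N}^2$ for every real sequence $\xi$ and every $N$.*

*Proof.* Neither side changes if we set $\xi_j=0$ for $j>N$. Put $X(w)=\sum_{j\le N}\xi_jw^{-j}$. By Parseval's identity, the left side is the mean of $X^*GX$ over the circle $|w|=\theta$. This mean is real, so $G$ may be replaced by $\operatorname{Re}G$. The mean of $\|X\|^2$ is $\|\xi\|^2_{\theta,N}$. □

**Lemma 3.3.** *Let $\Omega$ be any nonempty closed convex set. Then $\langle q_j,e_j\rangle\ge0$ for all $j$. Moreover, if $0<\theta<1$ and*

$$F(w)=\frac{w-\theta^2}{w-\theta^3},$$

*then $\langle q,Fe\rangle_{\theta,N}\ge0$ for all $N$.*

*Proof.* The first claim is the monotonicity of $N_\Omega$.

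For the second, expand $F(w)=1-\sum_{i\ge1}m_iw^{-i}$, where $m_i=(1-\theta)\theta^{3i-1}$. Then $\sum_i m_i\theta^{-2i}=1$, and hence $\sum_im_i\le1$. So $(Fe)_j=y^{j+1}-\tilde y^j$, where $\tilde y^j$ is a convex combination of $y^*,y^1,\dots,y^j$. As $\tilde y^j\in\Omega$, we have $\langle p^{j+1},(Fe)_j\rangle\ge0$.

Also $g_j:=-\langle p^*,e_j\rangle\ge0$. Since $q_j=p^{j+1}-p^*$, it follows that

$$\langle q,Fe\rangle_{\theta,N}\ge\sum_{j=0}^N\theta^{-2j}(Fg)_j=\sum_{j=0}^N\theta^{-2j}g_j\Big(1-\sum_{i=1}^{N-j}m_i\theta^{-2i}\Big)\ge0.\qquad\square$$

We now pass from the real points $\pm\theta$ to the whole circle. Write $w=\theta e^{i\omega}$ and $t=\cos\omega$. For $0\le\nu<\theta$, put

$$\psi_\nu(t)=\operatorname{Re}\frac1{w-\nu}=\frac{\theta t-\nu}{\theta^2+\nu^2-2\theta\nu t}.$$

This function increases on $[-1,1]$, and a direct calculation gives

$$\frac{1+t}2\psi_\nu(1)+\frac{1-t}2\psi_\nu(-1)-\psi_\nu(t)=\frac{2\theta^2\nu(1-t^2)}{(\theta^2-\nu^2)|w-\nu|^2}\ge0.\tag{3.2}$$

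**Lemma 3.4.** *Let $\theta_*<\theta<1$. Suppose that $\beta\ge\alpha$, or that $QH=HQ$ and $r(1-\theta)\le\beta/2$. Then $\operatorname{Re}T(w)\succ0$ for $|w|=\theta$.*

*Proof.* The real parts of the first two terms of (2.3) are affine in $t$. If $\beta\ge\alpha$, then $2\nu-1\le0$ for every eigenvalue $\nu$ of $M$. So (3.2) and Lemma 3.1(i) give

$$\operatorname{Re}T(w)\succeq\tfrac{1+t}2T(\theta)+\tfrac{1-t}2T(-\theta)\succ0 .$$

In the commuting case, diagonalize $Q$ and $H$ simultaneously. The same argument handles the entries with $\nu\le1/2$. For an entry with $\nu>1/2$, let $b\ge0$ be the corresponding eigenvalue of $H$. Since $\psi_\nu(t)\ge\psi_\nu(-1)$, the real part of the entry is at least

$$\ell(t)=r+\frac{(b+\beta-r)t}{\theta}-\frac{\beta(2\nu-1)}{\theta+\nu}.$$

The value $\ell(-1)$ is an eigenvalue of $T(-\theta)$, so it is positive. Also $\theta(2\nu-1)/(\theta+\nu)\le(2\nu-1)/(1+\nu)<1/2$, so

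$$\theta\ell(1)>b+\beta/2-r(1-\theta)\ge0.$$

Thus the affine function $\ell$ is positive on $[-1,1]$. □

The following lemma is the key step. It needs neither commutativity nor a large penalty.

**Lemma 3.5.** *Let $1/3\le\theta\le1$ and $\mu\le\theta^3$, and put $P(w)=(1-w)(1-\theta^3/w)$. Then, for $|w|=\theta$,*

$$\operatorname{Re}\big[P(w)T(w)\big]\succeq\frac{(1+t)^2}4P(\theta)T(\theta)+\frac{(1-t)^2}4P(-\theta)T(-\theta).\tag{3.3}$$

*Proof.* The hypotheses and $\mu<1$ imply $\mu<\theta$. For a rational function $X$ with real coefficients, let

$$\Delta[X]=\operatorname{Re}X(w)-\frac{(1+t)^2}4X(\theta)-\frac{(1-t)^2}4X(-\theta),\qquad\delta=\frac{1-t^2}2 .$$

Then $\Delta[1]=\delta$, $\Delta[w]=\Delta[w^{-1}]=0$ and $\Delta[w^{-2}]=-3\theta^{-2}\delta$. From (3.2) and $\psi_\nu(1)+\psi_\nu(-1)=2\nu/(\theta^2-\nu^2)$ we get

$$\Delta\Big[\frac1{w-\nu}\Big]=-\frac{\delta\nu}{\theta^2-\nu^2}\Big(\frac{4\theta^2}{|w-\nu|^2}-1\Big).$$

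Now $P=1+\theta^3-w-\theta^3/w$, and for $\nu>0$,

$$\frac{P}{w-\nu}=-1+\frac{\theta^3}{\nu w}-\frac{(1-\nu)(\theta^3-\nu)}{\nu(w-\nu)}.$$

Consequently

$$\Delta[P]=(1+\theta^3)\delta,\qquad \Delta[P/w]=(3\theta-1)\delta,\qquad \Delta\Big[\frac P{w-\nu}\Big]=(\gamma(\nu)-1)\delta,$$

where

$$\gamma(\nu)=\frac{(1-\nu)(\theta^3-\nu)}{\theta^2-\nu^2}\Big(\frac{4\theta^2}{|w-\nu|^2}-1\Big).$$

The last formula holds at $\nu=0$ by continuity. Inserting these values in (2.3) yields the identity

$$\Delta[PT]=\delta\Big\{(1-\theta)^2(2+\theta)\,rI+(3\theta-1)H+\beta R(M)\Big\},\tag{3.4}$$

with $R(\nu)=3\theta-2\nu+(2\nu-1)\gamma(\nu)$. The first two terms in braces are positive semidefinite. It remains to show that $R(\nu)\ge0$ for $0\le\nu\le\mu$.

Since $|w-\nu|\le2\theta$ and $\nu\le\theta^3$, we have $\gamma(\nu)\ge0$. This settles the case $\nu\ge1/2$. If $\nu<1/2$, then

$$(\theta-\nu)^3-(\theta^3-\nu)(1-\nu)^2=\nu(1-\theta)^2\big[1+2\theta-\nu(2+\theta)\big]\ge0.$$

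Together with $|w-\nu|\ge\theta-\nu$, this gives

$$\gamma(\nu)\le\frac{(1-\nu)(\theta^3-\nu)(3\theta-\nu)}{(\theta-\nu)^3}\le\frac{3\theta-\nu}{1-\nu}.$$

Therefore

$$R(\nu)\ge3\theta-2\nu-\frac{(1-2\nu)(3\theta-\nu)}{1-\nu}=\frac{\nu(3\theta-1)}{1-\nu}\ge0.\qquad\square$$

The case $\theta=1$ gives a stability estimate that allows $\sigma=0$. An estimate of this type, and its use near a cluster point, appear in Tao [19] for the ADMM without linearization.

**Lemma 3.6.** *If $S\succ0$, then for every fixed point $v^*$ and every $K\ge0$,*

$$\sup_{k\ge K}\|v^k-v^*\|^2+\sum_{k\ge K}\|v^{k+1}-v^k\|^2\le C\|v^K-v^*\|^2.\tag{3.5}$$

*Proof.* By restarting the iteration, we may take $K=0$. For $\theta=1$ we have $P(w)=2(1-t)$ on the circle. So (3.3) gives $\operatorname{Re}T(w)\succeq(1-t)S/2$, where the point $t=1$ follows by continuity.

Choose $\varepsilon>0$ with $S\succeq2\varepsilon I$. Lemma 3.2 applies to $T(w)-\varepsilon(1-w^{-1})I$ with $\eta=0$. With $e_{-1}=0$, it gives

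$$\frac\varepsilon2\Big(\|e_N\|^2+\sum_{j=0}^N\|e_j-e_{j-1}\|^2\Big)\le\langle e,Te\rangle_{1,N}\le-\langle e,f\rangle_{1,N}\le C\|v^0-v^*\|\max_{j\le N}\|e_j\|.\tag{3.6}$$

The last two inequalities use (2.5), Lemma 3.3 and (2.6). Applying (3.6) at an index where the maximum is attained gives $\sup_j\|e_j\|\le C\|v^0-v^*\|$. Substituting this back bounds the sum of squared differences.

This proves (3.5) for the $y$-component. The filter $\Phi$ is $1$-summable and commutes with differencing. So (2.5) transfers both bounds to $s^k$, and (2.2) transfers them to $z^k$. □

We can now identify the convergence region.

**Theorem 3.1.** *Let $A$ and $B$ be arbitrary, $\beta>0$ and $\lambda^2\tau+\beta>0$. The following statements are equivalent.*

(i) *$S\succ0$, that is,*

$$\lambda^2\tau+\beta>\frac12\,\rho\Big(\lambda^2B^\top B+3\beta A^\top A\,(2A^\top A+\beta I)^{-1}\Big).\tag{3.7}$$

(ii) *For every box, all data and every starting point, $(x^k,y^k,z^k)$ converges R-linearly to some $(y^*,y^*,z^*)$, where $y^*$ solves (1.1).*

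(iii) *There is a bounded box with nonempty interior on which the iterates converge for all data and all starting points.*

*Proof.* Assume (i). By (3.5), the sequence $v^k$ is bounded and $v^{k+1}-v^k\to0$. The iteration map $\mathcal A$ is continuous, so any cluster point $v^\infty$ is a fixed point. Apply (3.5) with $v^*=v^\infty$, letting $K$ run along a subsequence that tends to $v^\infty$. This shows that $v^k\to v^\infty$.

For the rate we use Robinson's theorem [18]: a multifunction whose graph is a finite union of convex polyhedra is locally upper Lipschitz at every point. Apply it at $0$ to the inverse of the piecewise affine map $v\mapsto v-\mathcal A(v)$. It shows that, for large $K$, the distance from $v^K$ to the set of fixed points is at most a constant times $\|v^{K+1}-v^K\|$.

By (3.5), the tails $\Sigma_K=\sum_{k\ge K}\|v^{k+1}-v^k\|^2$ then satisfy $\Sigma_K\le C'(\Sigma_K-\Sigma_{K+1})$ for large $K$, where $C'$ may depend on the instance. So the increments decay geometrically, and (ii) follows.

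Clearly (ii) implies (iii).

Finally, suppose that (i) fails, and let $\Omega$ be any bounded box with nonempty interior. Let $y^*$ be its centre and take $c=Ay^*$, $d=By^*$, so that $p^*=0$. Since $S$ is not positive definite, the form $h^\top Sh$ has a nonzero minimizer $h$ on $\Omega-y^*$. Optimality and symmetry give $\mp Sh\in N_\Omega(y^*\pm h)$. This is (2.8) with $w=-1$. So (2.7) is a trajectory of period two, and (iii) fails. □

Condition (3.7) holds whenever $\tau\ge\rho(B^\top B)/2-\beta/(4\lambda^2)$. In particular, Theorem 3.1 contains the theorem of [3]. Our main result gives the rate.

**Theorem 3.2.** *Suppose that $A^\top A+\lambda^2B^\top B\succ0$ and that (3.7) holds. Then $\theta_*<1$ and*

$$\theta_*\le\Theta\le\max\{\theta_*,\mu^{1/3}\}\le\theta_*^{1/3}.\tag{3.8}$$

*Moreover, $\Theta=\theta_*$ in each of the following cases:*

(a) *$\beta\ge\alpha$.*

(b) *$QH=HQ$ and $r(1-\theta_*)\le\beta/2$. For commuting $Q$ and $H$, this inequality holds if $2r\le\alpha+\beta$ or if $2\sigma\le\beta$.*

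(c) *$\theta_*^3\ge\mu$. This holds if $12\sigma(\alpha+\beta)\le r\beta$.*

*The upper bounds remain valid when $\Omega$ ranges over all nonempty closed convex sets. The lower bound is attained on every bounded box with nonempty interior: there are data and a point $v^0\ne v^*$ with $\|v^k-v^*\|=\theta_*^k\|v^0-v^*\|$ for all $k\ge1$.*

*Proof.* Lemma 3.1(ii) gives $\theta_*<1$.

*Upper bounds.* In cases (a) and (b), fix $\theta\in(\theta_*,1)$ and put $F=1$ and $G=T$. By Lemma 3.4, $\operatorname{Re}G\succ0$ on $|w|=\theta$.

Otherwise $\beta<\alpha$, so $\mu>1/2$. Fix $\theta$ with $\max\{\theta_*,\mu^{1/3}\}<\theta<1$. Take $F$ from Lemma 3.3 and put $G=T/F$. Both $1/F$ and $G$ are finite at infinity and have all their poles in $|w|<\theta$, so they are $\theta$-summable. On the circle, $w-\theta^2=w(1-\bar w)$, and hence

$$G(w)=\frac{P(w)T(w)}{|1-w|^2}.$$

We have $P(\theta)=(1-\theta)(1-\theta^2)>0$ and $P(-\theta)=(1+\theta)(1+\theta^2)>0$. So Lemmas 3.5 and 3.1(i) again give $\operatorname{Re}G\succ0$ on $|w|=\theta$.

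In either situation, compactness gives $\eta>0$ with $\operatorname{Re}G\succeq\eta I$ on the circle. This $\eta$ does not depend on $\Omega$ or on the data. Put $\xi=Fe$, so that $-q=G\xi+f$ by (2.5). Lemmas 3.2 and 3.3 yield

$$\eta\|\xi\|_{\theta,N}^2\le\langle\xi,G\xi\rangle_{\theta,N}=-\langle\xi,q\rangle_{\theta,N}-\langle\xi,f\rangle_{\theta,N}\le\|\xi\|_{\theta,N}\|f\|_{\theta,N}.$$

Since $\mu<\theta$, (2.6) gives $\|\xi\|_{\theta,N}\le C\|v^0-v^*\|$ for all $N$. The same bound holds for $e=F^{-1}\xi$, and so $\|\hat y^k\|\le C\theta^k\|v^0-v^*\|$. By (2.5) and (2.2), it also holds for $s^k$ and $\hat z^k$. This is (2.11).

Letting $\theta$ decrease proves the upper bound in (3.8), and proves $\Theta\le\theta_*$ in cases (a)–(c). The last inequality in (3.8) follows from $\mu\le\theta_*<1$. Only closedness and convexity of $\Omega$ were used.

*Lower bound.* Let $\Omega$ be a bounded box with nonempty interior.

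If $\theta_*>\mu$, then $T(w)h=0$ for some $w=\pm\theta_*$ and $h\ne0$. Let $y^*$ be the centre of $\Omega$, take $c=Ay^*$ and $d=By^*$, and scale $h$ so that $y^*\pm h\in\Omega$. Then (2.8) holds, and (2.7) is the required trajectory.

If $\theta_*=\mu$, let $\mathbf 1$ be the vector of ones and $\bar y=u+(Q+H)^{-1}\mathbf 1$. Take $c=A\bar y$ and $d=B\bar y$. Then $y^*=u$ and $p^*=\mathbf 1$. Choose a unit vector $h$ with $Mh=\mu h$. The errors $\hat y^k=0$ and $\hat z^k=\mu^kh$ satisfy (2.2) with $p^k=\mathbf 1-\mu^kh$. This vector is nonnegative, so it lies in $N_\Omega(u)$. We have again found the required trajectory.

*The sufficient conditions in (b) and (c).* Since $1-\theta_*\le\beta/(\alpha+\beta)$, the condition $2r\le\alpha+\beta$ implies $r(1-\theta_*)\le\beta/2$.

Suppose instead that $QH=HQ$ and $2\sigma\le\beta$. Take a joint eigenvalue pair with $a+b=\sigma$; it has $\nu\le1/2$. For $\theta_*<\theta<1$,

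$$(\theta-\nu)-(2\theta-1)(1-\nu)=(1-\theta)(1-2\nu)\ge0,$$

so $\varphi(\theta,a)\le a$. Then $T(\theta)\succ0$ and (3.1) give $r(1-\theta)<\sigma\le\beta/2$. Now let $\theta\downarrow\theta_*$.

Finally, if $12\sigma(\alpha+\beta)\le r\beta$, Lemma 3.1(iii) gives $\theta_*^3\ge1-3(1-\theta_*)\ge1-12\sigma/r\ge\mu$. □

**Remark 3.1.** Let $B=0$, $\tau=0$ and $Q\succ0$, so that nothing is linearized. Then (2.10) gives $\theta_*=\max\{\alpha/(\alpha+\beta),\,\beta/(\sigma+\beta)\}$, and (a) or (b) applies for every $\beta$. This recovers the factor of Giselsson and Boyd [9] for a quadratic term.

**Remark 3.2.** The equality $\Theta=\theta_*$ can fail. Take $n=1$, $B=0$, $\Omega=\mathbb R$, $\mu=1-\epsilon$ and $\kappa:=\beta/r=\epsilon^{3/2}$. Equation (2.10) becomes

$$w^2-(1+\mu-2\mu\kappa)w+\mu(1-\kappa)=0.$$

Its discriminant $\epsilon^2-4\mu^2\kappa(1-\kappa)$ is negative for small $\epsilon$, so $\theta_*=1-\epsilon$. The real part of (2.7) at a complex root is a trajectory, so

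$$\Theta\ge\sqrt{\mu(1-\kappa)}=1-\epsilon/2+o(\epsilon).$$

Thus the exponent $1/3$ in (3.8) cannot be replaced by any number greater than $1/2$.

## 4. Choice of Parameters

Theorem 3.2 determines, up to absolute constants, the best rate that tuning can achieve for each individual pair $(A,B)$.

**Theorem 4.1.** *Let $A\ne0$ and $\sigma>0$. Put $L=\rho(H)$ and*

$$\chi=\frac L\sigma+\sqrt{\frac\alpha\sigma}.$$

*Every choice of $\beta>0$ and $\tau>-\beta/\lambda^2$ has $\Theta>1-11/\chi$. The choice $\beta=\sqrt{\alpha\sigma}$, $\tau=\rho(B^\top B)$ has $\Theta\le1-1/(6\chi)$.*

*Proof.* If (3.7) fails, the trajectory of period two from Theorem 3.1 gives $\Theta\ge1$. Otherwise put $g=1-\theta_*$, so that $g\le\beta/(\alpha+\beta)$. Condition (3.7) implies

$$L<2r,\qquad \frac32\alpha g\le\frac{3\alpha\beta}{2\alpha+\beta}<2r .$$

Multiplying by $g$ and using Lemma 3.1(iii), we get $gL<8\sigma$ and $\alpha g^2<16\sigma/3$. Hence $g\chi<8+4/\sqrt3<11$. The first claim follows from $\Theta\ge\theta_*$.

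For the second claim, note that $\sigma\le L+\alpha$ implies $\chi\ge1$. The stated parameters give $r=\chi\sigma$ and

$$1-\mu=\big(1+\sqrt{\alpha/\sigma}\big)^{-1}\ge\frac1{2\chi}.$$

So $\mu^{1/3}\le\theta_0:=1-1/(6\chi)$, and $\theta_0\ge5/6$. For $\theta>\mu$ with $5/6\le\theta\le1$, (2.4) gives

$$\varphi(\theta,a)\ge\frac{2\theta-1}{\theta}\,a\ge\frac45a,\qquad \varphi(-\theta,a)\le\beta\,\frac{2\theta+1}{\theta+1}<\beta(1+\theta).\tag{4.1}$$

For $\theta_0\le\theta\le1$, (3.1) therefore yields $\theta T(\theta)\succeq(4/5-1/6)\sigma I$. It also yields $T(-\theta)\succ0$, because $r=L+\beta$. By Lemma 3.1(ii), $\theta_*\le\theta_0$. Now apply (3.8). □

The square-root rule for $\beta$ is known when the first term is strongly convex and nothing is linearized [8, 9]. Theorem 4.1 shows that it remains valid with the smallest eigenvalue of the sum $Q+H$, even when $Q$ and $H$ are both singular.

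For deblurring with periodic boundary conditions, $Q$ and $H$ are diagonal in the Fourier basis. So $\theta_*$ is obtained from the $n$ quadratics (2.10). The experiments in [3] with $\lambda=0.1$ use $\beta=0.1$ and a normalized blur. Their Algorithm 1 has $\alpha=1$ and $r=0.184$, which falls under case (b). Their Algorithm 2 has $\alpha=0.08$, which falls under case (a). The following example is worked out analytically.

**Example 4.1.** Let $A$ be the periodic $3\times3$ averaging blur, $B$ the periodic forward-difference gradient, and $\lambda=0.1$. Then

$$\Theta=\tfrac{10}{11}\ \text{ for }(\beta,\tau)=(0.1,\,8.4),\qquad \Theta=\tfrac56\ \text{ for }(\beta,\tau)=(0.2,\,-4).$$

The first pair is the one used in [3]. The second has a negative proximal parameter, and reduces the worst-case asymptotic iteration count by the factor $\ln(6/5)/\ln(11/10)>1.9$.

To verify this, note that the joint eigenvalues are

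$$a=(1-\tfrac23\kappa_1)^2(1-\tfrac23\kappa_2)^2,\qquad b=0.02\,\kappa,\qquad \kappa=\kappa_1+\kappa_2,\qquad\kappa_i=1-\cos\omega_i\in[0,2].$$

The two choices have $(r,\mu)=(0.184,\,10/11)$ and $(0.16,\,5/6)$. Both satisfy $2r\le\alpha+\beta$. By Lemma 3.1(ii) and case (b), it suffices to show that $T(\pm\theta)\succ0$ for $\mu<\theta\le1$.

*The matrix $T(\theta)$.* We have $b+\frac45a\ge2/75$ for every pair. For $\kappa\ge4/3$ this is immediate. For $\kappa\le4/3$ it follows from $a\ge(1-\frac23\kappa)^2$, because $0.02\kappa+\frac45(1-\frac23\kappa)^2$ decreases on that range. Both choices have $r(1-\theta)<2/75$, so (4.1) gives $T(\theta)\succ0$.

*The matrix $T(-\theta)$.* For the first choice, $b+\varphi(-\theta,a)\le0.08+0.15<r(1+\theta)$. For the second, the strict decrease of $(b+\varphi(-\theta,a))/(1+\theta)$ reduces the claim to its limit at $\theta=5/6$, namely

$$b+\frac{3.2\,a}{1+11a}\le\frac{22}{75}.$$

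This follows from $a\le1$ when $\kappa\le4/3$, from $a\le25/81$ when $4/3<\kappa\le3$, and from $a\le1/81$ when $3<\kappa\le4$.

## 5. Concluding Remarks

When the Hessian of (1.1) is positive definite and (3.7) holds, two linear iterations govern the worst-case behaviour of the linearized ADMM: the one with no active constraint and the one with all constraints active. They determine the global rate exactly in cases (a)–(c) of Theorem 3.2. For all other convergent parameters, they determine the asymptotic iteration count within a factor of three.

Two questions remain open. Outside cases (a)–(c) we have not found the exact rate, and we know only that the best exponent in (3.8) lies between $1/3$ and $1/2$. For a singular Hessian, Theorem 3.1 gives linear convergence, but we have no bound on the rate that is uniform in the data.
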